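# An elementary proof of consistency for the weighted stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the maximum likelihood estimator is consistent in the weighted stochastic block model (WSBM) of Ng and Murphy (2021). The proof consists of a variance computation and a pigeonhole argument. It needs no concentration inequality, no union bound over labellings and no limiting criterion. The same two steps give consistency of the estimated class proportions and of the variational estimators, without the convergence rates that Ng and Murphy assume. The pigeonhole step also yields a short proof of their exponential bound for the recovery of class labels.

**Keywords** Weighted stochastic block model · Consistency · Maximum likelihood estimators · Variational estimators · Cut norm

## 1 Introduction

Network data often record how strongly two objects interact, as well as whether they interact at all. The stochastic block model (SBM) of Holland et al. (1983) explains the presence of edges through hidden classes of vertices. The WSBM of Ng and Murphy (2021) adds a gamma distributed weight to each edge that is present.

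The likelihood of either model is a sum over exponentially many labellings, which makes the maximum likelihood estimator (MLE) hard to analyse. Celisse et al. (2012) proved consistency of the estimated edge probabilities in the binary model. Ng and Murphy (2021) adapted that argument to obtain their main result, the consistency of the MLE of the edge and weight parameters (their Theorem 2). They also proved that the posterior distribution of the labels concentrates (their Theorem 1). Under an assumed convergence rate for the other parameters, they proved that the class proportions are estimated consistently (their Theorem 3).

In this paper, we derive the main result from two observations. First, the random part of the log-likelihood of any labelling is a bounded combination of sums over rectangles of three noise matrices. These matrices do not depend on the labelling, and the Cauchy–Schwarz inequality bounds all the rectangle sums at once. Second, whatever the labelling, a fixed fraction of each true class receives a common label. A parameter that fits the edges between these subsets must be close to the true one.

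We prove all three theorems, under their original numbers, together with the variational counterparts. The proofs are self-contained and allow unequal gamma shape parameters, whereas those of Ng and Murphy are written for a common shape. The main theorem uses only Lemmas 1 and 2 and the short argument under "Proof of Theorem 2".

## 2 Model specification

This section fixes the notation and recalls the model and its assumptions.

### 2.1 Generative model

There are $n$ vertices and $Q\ge2$ classes, with $Q$ fixed. Write $\eta_{ql}=(\pi_{ql},\alpha_{ql},\beta_{ql})$ and $\eta=(\eta_{ql})_{q,l=1}^Q$. A directed weighted graph is drawn in two stages.

- The labels $Z=(Z_1,\dots,Z_n)$ are independent, with $\mathbb P(Z_i=q)=\theta_q$. A labelling $z\in\{1,\dots,Q\}^n$ thus has probability $w_\theta(z)=\prod_i\theta_{z_i}$.
- Given $Z$, the pairs $W_{ij}=(X_{ij},Y_{ij})$, $i\ne j$, are independent. If $Z_i=q$ and $Z_j=l$, then $X_{ij}$ is Bernoulli with mean $\pi_{ql}$. The weight $Y_{ij}$ is $0$ when $X_{ij}=0$, and is gamma with shape $\alpha_{ql}$ and rate $\beta_{ql}$ when $X_{ij}=1$.

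Let $\mu$ be the sum of the unit mass at $(0,0)$ and Lebesgue measure on $\{1\}\times(0,\infty)$. A pair with parameter $u=(p,a,b)$ has a positive density $g(\cdot\,;u)$ with respect to $\mu$, given by

$$\log g(x,y;u)=c_0(u)+\sum_{s=1}^3c_s(u)\,T_s(x,y). \tag{1}$$

Here $(T_1,T_2,T_3)=(x,\;x\log y,\;xy)$ with $0\log0=0$, and

$$c_0=\log(1-p),\qquad c_1=\log\frac{p\,b^a}{(1-p)\Gamma(a)},\qquad c_2=a-1,\qquad c_3=-b.$$

We use three properties of this family: the $c_s$ are continuous, the $T_s$ have finite variances, and different values of $u$ give different distributions.

Omitting the data $W$ from the notation, the log-likelihoods with and without labels are

$$\mathcal L_1(z,\eta)=\sum_{i\ne j}\log g(W_{ij};\eta_{z_iz_j}),\qquad \mathcal L_2(\theta,\eta)=\log\sum_z w_\theta(z)\,e^{\mathcal L_1(z,\eta)}. \tag{2}$$

The true parameter is $(\theta^*,\eta^*)$, and $\mathbb P$ is the corresponding law of $(Z,W)$. We write $P^*$ and $E^*$ for probability and expectation given $Z=z^*$. The norm $\|\cdot\|$ is the largest absolute coordinate. The number of vertices at which $z$ and $z'$ differ is $d_H(z,z')$, and $N_q(z)$ is the number of vertices with $z_i=q$.

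### 2.2 Assumptions

Ng and Murphy (2021) work with the following conditions, where $\zeta>0$ and $0<\gamma<1/Q$ are fixed.

- **(A1)** No two classes have both the same row and the same column in $\pi^*$.
- **(A2)** Each $\pi^*_{ql}$ lies in $[\zeta,1-\zeta]$.
- **(A3)** Each $\theta^*_q$ lies in $[\gamma,1-\gamma]$.
- **(A4)** $N_q(z^*)\ge\gamma n$ for all $q$ and all $n\ge n_0$.
- **(A5)** No two classes have both the same row and the same column in $(\alpha^*,\beta^*)$.
- **(A6)** Each $(\alpha^*_{ql},\beta^*_{ql})$ lies in a fixed rectangle $[\alpha_c,\alpha_C]\times[\beta_c,\beta_C]\subset(0,\infty)^2$.

We need (A1) and (A5) only through the following consequence of either one:

$$\delta:=\min_{q\ne q'}\max_l\max\big\{\|\eta^*_{ql}-\eta^*_{q'l}\|,\ \|\eta^*_{lq}-\eta^*_{lq'}\|\big\}>0. \tag{3}$$

Let $K=[\zeta,1-\zeta]\times[\alpha_c,\alpha_C]\times[\beta_c,\beta_C]$. Estimators range over a set $\Theta\times H$ containing $(\theta^*,\eta^*)$. Here $H\subset K^{Q\times Q}$, and $\Theta$ is a set of probability vectors that is invariant under permutation of the coordinates. It therefore does not matter whether (A1), (A3) and (A5) are also imposed on the candidate parameters. Maximizers exist when $\Theta$ and $H$ are closed, and our results hold for every measurable choice of maximizer.

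Call $z^*$ *balanced* if $N_q(z^*)\ge\gamma n/2$ for all $q$. This holds for $n\ge n_0$ under (A4). Under (A3), the law of large numbers shows that $Z$ is balanced with probability tending to one.

### 2.3 Identifiability

For a permutation $\sigma$ of the classes, put $\theta^\sigma_q=\theta_{\sigma(q)}$, $\eta^\sigma_{ql}=\eta_{\sigma(q)\sigma(l)}$ and $(\sigma z)_i=\sigma(z_i)$. Since $\mathcal L_2(\theta^\sigma,\eta^\sigma)=\mathcal L_2(\theta,\eta)$, consistency can only hold up to a permutation. Ng and Murphy leave this permutation implicit, and we display it. We state convergence in the norm $\|\cdot\|$, which is equivalent to convergence in any metric that induces the usual topology.

## 3 Asymptotic recovery of class labels

Let $\Sigma=\{\sigma:(\eta^*)^\sigma=\eta^*\}$ and $[z]=\{\sigma z:\sigma\in\Sigma\}$. At the true parameter, the posterior odds against the true equivalence class are

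$$S_n=\sum_{[z]\ne[z^*]}\frac{\mathbb P(Z\in[z]\mid W)}{\mathbb P(Z\in[z^*]\mid W)}.$$

Celisse et al. (2012) bounded these odds for binary graphs. Mariadassou and Matias (2015) treated general weights under a concentration hypothesis. We use the Hellinger affinity instead, as Jog and Loh (2015), Zhang and Zhou (2016) and van Waaij and Kleijn (2020) do for other block models. Taking square roots term by term in a posterior sum is a device from the theory of Bayesian consistency (Walker 2004).

Let $\rho$ be the largest value of $\int\sqrt{g(\cdot\,;u)\,g(\cdot\,;u')}\,d\mu$ over pairs of unequal entries $u,u'$ of $\eta^*$. Such pairs exist by (3), and $0<\rho<1$ because the densities are positive and distinct.

**Theorem 1** *Assume (A2), (A3), (A6) and (3), and set $\kappa=\gamma^2\log(1/\rho)/(8Q^2)$. For every $t>0$,*

$$P^*(S_n>t)=\mathcal O(ne^{-\kappa n})$$

*uniformly over balanced $z^*$, and in particular under (A4). The same bound holds under $\mathbb P$, with $z^*=Z$ and with $\kappa$ replaced by $\min\{\kappa,\gamma(1-\log2)/2\}$.*

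The exponent depends on $\eta^*$ and on the fixed constant $\gamma$. Ng and Murphy do not list $\gamma$ in their statement, but it enters through their inequality (16). A remark after our proof shows that this dependence is unavoidable.

## 4 Maximum likelihood estimation of WSBM parameters

Celisse et al. (2012) prove uniform convergence of the normalized $\mathcal L_1$ with Talagrand's inequality. They then identify the limit of the normalized $\mathcal L_2$ as a maximum over stochastic matrices, show that this limit has a well separated maximizer, and apply an M-estimation theorem. Ng and Murphy (2021) keep this plan. They handle the unbounded weights with sub-exponential estimates, the inequality of Baraud (2010) for suprema of random processes, and a union bound over the $Q^n$ labellings. In both papers, the class proportions require a further analysis of the posterior at the estimated parameter.

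Bickel et al. (2013) obtain asymptotic normality for binary graphs, with no assumed rate. Brault et al. (2020) do so for latent block models with one-parameter exponential families. These conclusions are finer than consistency, but neither setting contains the WSBM. Their proofs apply concentration inequalities separately to labellings near to and far from the truth. More recently, Queric et al. (2026) study an optimal transport relaxation of the likelihood for binary graphs. They use random matrix concentration to recover the labels, and rely on Celisse et al. (2012) for consistency of the parameters.

From Celisse et al. (2012) we retain the ideas of conditioning on the true labels and of comparing $\mathcal L_2$ with $\mathcal L_1$. Lemmas 1 and 2 replace the rest of their argument. Let $(\hat\theta,\hat\eta)$ maximize $\mathcal L_2$ over $\Theta\times H$.

**Theorem 2** *Assume (A2), (A3), (A6) and (3). Then $\hat\eta=(\hat\pi,\hat\alpha,\hat\beta)$ satisfies*

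$$\min_\sigma\|\hat\eta^\sigma-\eta^*\|\xrightarrow{\ \mathbb P\ }0.$$

The class proportions need no further hypothesis.

**Theorem 3** *Under the assumptions of Theorem 2,*

$$\min_\sigma\big(\|\hat\eta^\sigma-\eta^*\|+\|\hat\theta^\sigma-\theta^*\|\big)\xrightarrow{\ \mathbb P\ }0.$$

Theorem 3 of Ng and Murphy assumes in addition that $\|\hat\eta-\eta^*\|=o_{\mathbb P}(\sqrt{\log n}/n)$. If the classes are numbered so that $\hat\eta\to\eta^*$, as they are there, the minimizing permutation lies in $\Sigma$ with probability tending to one. Hence $\hat\theta\to\theta^*$ up to the symmetries of $\eta^*$.

## 5 Variational estimators

The variational approach of Daudin et al. (2008) replaces the posterior by a product distribution. Let $\tau=(\tau_1,\dots,\tau_n)$ be a list of probability vectors on the classes. Write $E_\tau$ for the average over a labelling $z$ with independent coordinates $z_i\sim\tau_i$, the data being fixed. The variational criterion is

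$$\mathcal J(\tau,\theta,\eta)=E_\tau\,\mathcal L_1(z,\eta)-\sum_{i,q}\tau_{iq}\log\frac{\tau_{iq}}{\theta_q}. \tag{4}$$

Let $(\tilde\tau,\tilde\theta,\tilde\eta)$ maximize $\mathcal J$ over all $\tau$ and all $(\theta,\eta)\in\Theta\times H$.

**Proposition 1** *Under the assumptions of Theorem 2,*

$$\min_\sigma\big(\|\tilde\eta^\sigma-\eta^*\|+\|\tilde\theta^\sigma-\theta^*\|\big)\xrightarrow{\ \mathbb P\ }0.$$

This gives Propositions 1 and 2 of Ng and Murphy, without the rate $1/n$ assumed in the second. As in Celisse et al. (2012), the result concerns global maximizers. It does not assert that a particular iteration finds one.

## 6 Discussion

A wrong parameter lowers the expected log-likelihood by an amount of order $n^2$. Any uniform bound of smaller order on the noise is therefore enough for consistency, and second moments supply such a bound. The gamma distribution enters only through (1) and the three properties listed after it. The proofs thus apply to any family of positive densities of that form, with finitely many statistics $T_s$ and a compact parameter set.

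The noise bound is crude, and we do not obtain optimal rates or asymptotic normality. Like Ng and Murphy, we keep $Q$ fixed and the edge probabilities bounded away from zero and one.

## Auxiliary results

The assumptions of Theorem 2 are in force from here on. The first lemma rests on a bound for the cut norm (Frieze and Kannan 1999), a norm that Guédon and Vershynin (2016) used for community detection. Bounding it by inner products of columns is the classical argument from the theory of quasi-random graphs (Chung et al. 1989).

**Lemma 1** *Let $U_n=\sup|\mathcal L_1(z,\eta)-E^*\mathcal L_1(z,\eta)|$, where the supremum is over all labellings $z$ and all $\eta\in K^{Q\times Q}$. Then $E^*U_n\le Cn^{7/4}$, with $C$ independent of $n$ and $z^*$.*

*Proof* Fix $s\in\{1,2,3\}$. Put $\xi_{ij}=T_s(W_{ij})-E^*T_s(W_{ij})$ for $i\ne j$, and $\xi_{ii}=0$. Under $P^*$ these variables are independent and centred, and their variances are at most some $v$ depending only on $\eta^*$. For any vertex sets $A$ and $B$, the Cauchy–Schwarz inequality gives

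$$\Big(\sum_{i\in A}\sum_{j\in B}\xi_{ij}\Big)^2\le n\sum_{i=1}^n\Big(\sum_{j\in B}\xi_{ij}\Big)^2\le n\sum_{j,k=1}^n\Big|\sum_{i=1}^n\xi_{ij}\xi_{ik}\Big|=:V_s .$$

The right side does not involve $A$ or $B$. Each term with $j=k$ has mean at most $vn$. For $j\ne k$, the $n$ products $\xi_{ij}\xi_{ik}$ are independent and centred with variances at most $v^2$, so the term has mean at most $v\sqrt n$. Hence $E^*V_s\le2vn^{7/2}$.

By (1), $\mathcal L_1(z,\eta)-E^*\mathcal L_1(z,\eta)$ is the sum over $s,q,l$ of $c_s(\eta_{ql})$ times such a rectangle sum, with $A=\{i:z_i=q\}$ and $B=\{j:z_j=l\}$. Therefore $U_n\le Q^2\sum_{s=1}^3(\max_K|c_s|)\sqrt{V_s}$, and Jensen's inequality finishes the proof. □

For $\varepsilon\ge0$, call an ordered pair $(i,j)$ with $i\ne j$ *bad* for $(z,\eta)$ if

$$\|\eta_{z_iz_j}-\eta^*_{z^*_iz^*_j}\|>\varepsilon,$$

and let $D_\varepsilon(z,\eta)$ be the number of bad pairs. Celisse et al. (2012) count such pairs in the case $\eta=\eta^*$, $\varepsilon=0$. The next lemma uses the familiar matching of each class with its most frequent label. It allows any $\eta$, and so identifies the parameter and the labels together.

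**Lemma 2** *Let $z^*$ be balanced, let $0\le\varepsilon<\delta/2$, and suppose that $m:=\gamma n/(2Q)\ge2$. If $D_\varepsilon(z,\eta)<m^2/2$, there is a permutation $\sigma$ such that*

$$\|\eta^\sigma-\eta^*\|\le\varepsilon\qquad\text{and}\qquad d_H(z,\sigma z^*)\le D_\varepsilon(z,\eta)/m .$$

*Proof* Let $\sigma(q)$ be a most frequent value of $z_i$ among the vertices with $z^*_i=q$. Then $G_q=\{i:z_i^*=q,\ z_i=\sigma(q)\}$ has at least $m$ elements. Each $G_q\times G_l$ contains at least $m(m-1)\ge m^2/2$ pairs with $i\ne j$, so one of them is not bad. This says that

$$\|\eta_{\sigma(q)\sigma(l)}-\eta^*_{ql}\|\le\varepsilon\quad\text{for all }q,l. \tag{5}$$

If $\sigma(q)=\sigma(q')$, then rows $q$ and $q'$ of $\eta^*$ are within $2\varepsilon<\delta$ of each other, and so are the columns. By (3), $q=q'$. Thus $\sigma$ is a permutation.

Now let $i$ be misclassified, meaning that $z_i^*=q$ and $z_i=\sigma(q')$ with $q'\ne q$. By (3), some $l$ satisfies $\|\eta^*_{q'l}-\eta^*_{ql}\|\ge\delta$ or $\|\eta^*_{lq'}-\eta^*_{lq}\|\ge\delta$. In the first case, (5) gives $\|\eta_{\sigma(q')\sigma(l)}-\eta^*_{ql}\|\ge\delta-\varepsilon>\varepsilon$, so $(i,j)$ is bad for every $j\in G_l$. In the second case, $(j,i)$ is bad for every $j\in G_l$ in the same way. Each misclassified vertex is therefore the only misclassified endpoint of at least $m$ bad pairs, which proves the second bound. □

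The last lemma is a variant of the usual comparison between the Hellinger distance and the Kullback–Leibler divergence. It is needed only for the class proportions.

**Lemma 3** *For probability vectors $f$ and $\theta$, with logarithmic terms omitted when $f_q=0$,*

$$\sum_q\Big(\sqrt{\theta_q}-\sqrt{\theta_q^*}\Big)^2\le\sum_qf_q\log\frac{\theta^*_q}{\theta_q}+\frac2{\sqrt\gamma}\sum_q|f_q-\theta^*_q| .$$

*Proof* Put $x_q=\theta_q/\theta_q^*\le1/\gamma$. Since $-\log x\ge2-2\sqrt x$, the first sum on the right is at least $2-2\sum_qf_q\sqrt{x_q}$. The left side equals $2-2\sum_q\theta^*_q\sqrt{x_q}$. These two quantities differ by at most the last term. □

## Proofs

### Proof of Theorem 1

Let $z^*$ be balanced, and take $n$ large enough that $m\ge2$. Put $r(z)=\min_{\sigma\in\Sigma}d_H(z,\sigma z^*)$. By Lemma 2 with $\varepsilon=0$ and $\eta=\eta^*$, either $D_0(z,\eta^*)\ge m^2/2$ or $D_0(z,\eta^*)\ge m\,r(z)$. Since $r(z)\le n$, in both cases

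$$D_0(z,\eta^*)\ge\frac{\gamma^2}{8Q^2}\,n\,r(z).$$

Let $R(z)=\exp\{\mathcal L_1(z,\eta^*)-\mathcal L_1(z^*,\eta^*)\}$. By independence,

$$E^*\sqrt{R(z)}=\prod_{i\ne j}\int\sqrt{g(\cdot\,;\eta^*_{z_iz_j})\,g(\cdot\,;\eta^*_{z^*_iz^*_j})}\,d\mu\le\rho^{D_0(z,\eta^*)}\le e^{-\kappa n\,r(z)} .$$

Choose $\sigma\in\Sigma$ attaining $r(z)$. As $\mathcal L_1(\sigma z^*,\eta^*)=\mathcal L_1(z^*,\eta^*)$, we have

$$\frac{\mathbb P(Z=z\mid W)}{\mathbb P(Z\in[z^*]\mid W)}\le\frac{w_{\theta^*}(z)}{w_{\theta^*}(\sigma z^*)}R(z)\le\gamma^{-r(z)}R(z).$$

Summing the left side over all $z$ with $r(z)\ge1$ gives $S_n$. At most $Q!\,(nQ)^r$ labellings have $r(z)=r$, and the square root is subadditive. Markov's inequality now yields

$$P^*(S_n>t)\le\frac{E^*\sqrt{S_n}}{\sqrt t}\le\frac{Q!}{\sqrt t}\sum_{r\ge1}\big(nQ\gamma^{-1/2}e^{-\kappa n}\big)^r=\mathcal O(ne^{-\kappa n}),$$

and this bound does not depend on $z^*$.

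For the statement under $\mathbb P$, we add the probability that $Z$ is not balanced. The variable $2^{-N_q(Z)}$ has mean $(1-\theta_q^*/2)^n\le e^{-\gamma n/2}$. By Markov's inequality, that probability is at most $Q(2/e)^{\gamma n/2}$. □

*Remark* No exponent can be independent of $\gamma$. Take $Q=3$ and $\theta^*$ uniform. Take $\eta^*$ satisfying the assumptions, with $\eta^*_{11}=\eta^*_{12}=\eta^*_{21}=\eta^*_{22}$, $\pi^*_{31}=\pi^*_{32}$ and $\pi^*_{23}<\pi^*_{13}$. Let $z^*$ satisfy (A4) with $N_3(z^*)=\lceil\gamma n\rceil$. With probability at least $\zeta^{2\lceil\gamma n\rceil}$, a given vertex of class 1 has no edge to or from class 3. Moving it to class 2 then increases the likelihood, so $S_n\ge1/|\Sigma|\ge1/6$. Any valid exponent is therefore at most $2\gamma\log(1/\zeta)$.

### Proof of Theorem 2

We first show that any labelling and parameter that fit nearly as well as the true ones are close to them. From now on, $U_n$ and $D_\varepsilon$ are evaluated at $z^*=Z$.

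**Proposition 2** *Let $\bar z$ be a random labelling and $\bar\eta$ a random element of $K^{Q\times Q}$ such that*

$$\mathcal L_1(\bar z,\bar\eta)\ge\mathcal L_1(Z,\eta^*)-o_{\mathbb P}(n^2).$$

*Then there are random permutations $\sigma=\sigma_n$ such that, in probability,*

$$\bar\eta^\sigma\to\eta^*\qquad\text{and}\qquad N_{\sigma(q)}(\bar z)/n\to\theta^*_q\quad\text{for every }q.$$

*Proof* Fix $0<\varepsilon<\delta/2$. Let $\mathrm{KL}(u',u)$ be the Kullback–Leibler divergence between $g(\cdot\,;u')$ and $g(\cdot\,;u)$. By (1), $\mathrm{KL}(\eta^*_{ql},u)$ is continuous in $u$, and it is positive for $u\ne\eta^*_{ql}$. By compactness, there is $k_\varepsilon>0$ such that $\mathrm{KL}(\eta^*_{ql},u)\ge k_\varepsilon$ for all $q,l$ and all $u\in K$ with $\|u-\eta^*_{ql}\|\ge\varepsilon$. Hence, simultaneously for all $(z,\eta)$,

$$\begin{aligned}k_\varepsilon D_\varepsilon(z,\eta)&\le\sum_{i\ne j}\mathrm{KL}(\eta^*_{Z_iZ_j},\eta_{z_iz_j})=E^*\mathcal L_1(Z,\eta^*)-E^*\mathcal L_1(z,\eta)\\&\le\mathcal L_1(Z,\eta^*)-\mathcal L_1(z,\eta)+2U_n .\end{aligned}$$

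Lemma 1, averaged over $Z$, gives $U_n=o_{\mathbb P}(n^2)$. Therefore $D_\varepsilon(\bar z,\bar\eta)=o_{\mathbb P}(n^2)$.

With probability tending to one, $Z$ is balanced and $D_\varepsilon(\bar z,\bar\eta)<\min\{m^2/2,\ \varepsilon mn\}$. On this event, Lemma 2 gives

$$\min_\sigma\max\big\{\|\bar\eta^\sigma-\eta^*\|,\ d_H(\bar z,\sigma Z)/n\big\}\le\varepsilon .$$

As $\varepsilon$ can be arbitrarily small, this minimum tends to zero in probability. Let $\sigma$ attain it. The claim about class sizes follows from $|N_{\sigma(q)}(\bar z)-N_q(Z)|\le d_H(\bar z,\sigma Z)$ and the law of large numbers. □

To prove the theorem, let $\hat z$ maximize $\mathcal L_1(\cdot\,,\hat\eta)$. The sum in (2) is at least its term $z=Z$, and its weights add up to one. Since $w_{\theta^*}(Z)\ge\gamma^n$,

$$\mathcal L_1(Z,\eta^*)+n\log\gamma\le\mathcal L_2(\theta^*,\eta^*)\le\mathcal L_2(\hat\theta,\hat\eta)\le\mathcal L_1(\hat z,\hat\eta). \tag{6}$$

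Proposition 2 applies to $(\hat z,\hat\eta)$, and Theorem 2 follows. □

### Proof of Theorem 3

We look for one labelling that fits the data well and also has large probability under $\hat\theta$. Put

$$p(z)=e^{\mathcal L_1(z,\hat\eta)},\qquad p_0=\gamma^ne^{\mathcal L_1(Z,\eta^*)},\qquad \bar w(z)=\frac1{Q!}\sum_\sigma w_{(\theta^*)^\sigma}(z).$$

The maximal likelihood $\sum_zw_{\hat\theta}(z)p(z)$ is at least $\sum_z\bar w(z)p(z)$, because every $(\theta^*)^\sigma$ lies in $\Theta$. By (6), it is also at least $p_0=\sum_zw_{\hat\theta}(z)p_0$. Adding these two inequalities shows that some labelling $\bar z$ satisfies

$$2w_{\hat\theta}(\bar z)\,p(\bar z)\ge\bar w(\bar z)\,p(\bar z)+w_{\hat\theta}(\bar z)\,p_0 .$$

Take the first such labelling in lexicographic order. Dropping each term on the right in turn, we obtain

$$w_{\hat\theta}(\bar z)\ge\bar w(\bar z)/2>0\qquad\text{and}\qquad p(\bar z)\ge p_0/2. \tag{7}$$

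By the second inequality, Proposition 2 applies to $(\bar z,\hat\eta)$. It gives $\sigma$ such that $\hat\eta^\sigma\to\eta^*$ and $f_q:=N_{\sigma(q)}(\bar z)/n\to\theta^*_q$ in probability.

In the first inequality of (7), keep only the term of $\bar w$ indexed by $\sigma^{-1}$. This gives $\prod_q\hat\theta_{\sigma(q)}^{\,nf_q}\ge(2\,Q!)^{-1}\prod_q(\theta^*_q)^{nf_q}$, that is,

$$\sum_qf_q\log\frac{\theta^*_q}{\hat\theta_{\sigma(q)}}\le\frac{\log(2\,Q!)}n .$$

By Lemma 3, $\hat\theta^\sigma\to\theta^*$ in probability. □

### Proof of Proposition 1

Let $M$ be the supremum of $\mathcal L_1(z,\eta)$ over all $z$ and all $\eta\in H$. It is finite because $K$ is compact. As in Bickel et al. (2013), we compare $\tilde\tau$ with point masses. If $\tau$ is concentrated on $z$, then $\mathcal J(\tau,\theta^*,\eta)\ge\mathcal L_1(z,\eta)+n\log\gamma$. The sum subtracted in (4) is nonnegative, so

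$$M+n\log\gamma\le\mathcal J(\tilde\tau,\tilde\theta,\tilde\eta)\le E_{\tilde\tau}\mathcal L_1(z,\tilde\eta).$$

Put $t_q=n^{-1}\sum_i\tilde\tau_{iq}$. By independence of the coordinates,

$$E_{\tilde\tau}\sum_q(N_q(z)-nt_q)^2=\sum_{i,q}\tilde\tau_{iq}(1-\tilde\tau_{iq})\le n.$$

Adding the two bounds shows that some labelling $\bar z$, again chosen lexicographically, satisfies

$$\big(M-\mathcal L_1(\bar z,\tilde\eta)\big)+\sum_q(N_q(\bar z)-nt_q)^2\le n\log(1/\gamma)+n. \tag{8}$$

Both terms on the left are nonnegative, and $M\ge\mathcal L_1(Z,\eta^*)$. Proposition 2 therefore applies to $(\bar z,\tilde\eta)$ and gives $\sigma$ with $\tilde\eta^\sigma\to\eta^*$ in probability. By (8), $|N_q(\bar z)/n-t_q|=\mathcal O(n^{-1/2})$, so also $f_q:=t_{\sigma(q)}\to\theta^*_q$.

Finally, $\mathcal J(\tilde\tau,\theta,\tilde\eta)$ depends on $\theta$ only through the term $n\sum_qt_q\log\theta_q$. Comparing $\tilde\theta$ with $(\theta^*)^{\sigma^{-1}}\in\Theta$ gives $\sum_qf_q\log(\theta^*_q/\tilde\theta_{\sigma(q)})\le0$. By Lemma 3, $\tilde\theta^\sigma\to\theta^*$ in probability. □
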